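# How Far May Neighbors Look? Local Envy-Freeness on a Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local fairness model of Hummel and Igarashi, agents receive connected bundles of a graph and compare them only with adjacent bundles. We ask whether this makes envy easier to remove. For $n$ agents with monotone utilities on a path of $m$ items, we give a deterministic algorithm that uses $O(n^3\log^2 m)$ utility queries. It gives every agent her maximin share and makes her envy-free up to one item (EF1) toward both of her neighbors, and even toward everyone on her left. For cake cutting with piecewise-constant densities, it follows that a connected, proportional division with no envy between neighbors can be computed in polynomial time. We also show that distance one is the limit for query-efficient algorithms. If agents compare bundles at distance up to two, then ten agents with monotone utilities force a deterministic algorithm to make $\Omega(m)$ queries. That problem is also PPAD-hard when $m$ is given in binary and the utilities are given by circuits.

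## 1 Introduction

Suppose that the frontage of a market street is to be divided among vendors. Each vendor needs one contiguous stretch, and they disagree about which spots are valuable. A vendor will notice at once if the stall next door is better than hers. She is less likely to complain about a stall at the other end of the street.

Hummel and Igarashi [1] formalized this situation within graph fair division [2]. In their model, two agents are neighbors when their bundles touch, so the allocation itself determines who is compared with whom. They studied the pairwise maximin share (PMMS) between neighbors, and asked whether local and global fairness can be combined.

For envy on a path, existence is settled even without locality: a connected EF1 allocation exists for all monotone utilities [3, 4]. Finding one is another matter. Connected $\varepsilon$-envy-free cake cutting is PPAD-complete for piecewise-constant densities, even with $\varepsilon$ in unary [5]. By cutting the cake into items worth at most $\varepsilon$ to everyone, we see that connected EF1 on a path is PPAD-hard for additive utilities. This suggests the following question.

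> *Does restricting comparisons to nearby bundles make envy easy to remove? If so, how far may the agents look?*

**Table 1.** Connected EF1 allocations of a path with monotone utilities.

| Comparisons | Agents | Result |
|---|---|---|
| Distance 1, together with maximin shares | any $n$ | $O(n^3\log^2 m)$ queries (Th. 3.1) |
| Distance at most 2 | $10$ | $\Omega(m)$ deterministic queries; PPAD-hard for succinct inputs (Th. 5.1) |
| All pairs | part of the input | PPAD-hard for explicit additive utilities (from [5]) |

### 1.1 Our contributions

In Section 2, we define $r$-local EF1 and relate it to PMMS.

In Section 3, we give the algorithm for distance one. It combines local EF1 with the exact maximin share (MMS), and its analysis uses no fixed-point theorem. For additive utilities on a path, we obtain in polynomial time an allocation that is both MMS and $(1/2)$-PMMS. For binary additive utilities, the allocation is exactly PMMS. In that binary case, [1] established the existence of PMMS allocations through Sperner's lemma.

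In Section 4, we apply the algorithm to cake cutting. For any number of agents with additive valuations, envy between neighbors can be reduced to $\varepsilon$ with $\mathrm{poly}(n,\log(1/\varepsilon))$ Robertson–Webb queries. For piecewise-constant densities, it can be removed completely in polynomial time.

In Section 5, we prove the lower bound for distance two, using monotone utilities that are not additive. It shows that the guarantee of Section 3 cannot be extended, with comparable query complexity, to the second bundle on an agent's right.

**Related work.** Bilò et al. [3] gave efficient EF1 algorithms on a path for at most three agents and for identical utilities. Oh et al. [6] studied EF1 with few queries. For connected $\varepsilon$-envy-free cake cutting with monotone valuations, polylogarithmic query bounds were obtained for three agents [7], then four [8], and recently five [9, 10]. We refer to [9] for the current state of that problem. Our lower bound does not aim to minimize the number of agents; its point is that comparisons at distance two already cause hardness. Local envy-freeness has also been studied on a social network fixed in advance, without connectivity of the pieces [11, 12, 13]. We know of no earlier efficient algorithm for envy between adjacent bundles with arbitrarily many heterogeneous agents.

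We borrow several ideas. Removing an end item, and treating the two ends asymmetrically, come from [3, 4]. Our maximin bookkeeping adapts the last-diminisher argument for trees in [2]. Our search is modeled on the bivalence argument of Fischer, Lynch and Paterson [14]. Encoding a planar fixed-point problem in the two endpoints of a piece follows [8].

## 2 Model and fairness concepts

Let $N=[n]$ be the agents, and let the items $V=[m]$ lie on a path. We write $(x,y]=\{x+1,\dots,y\}$. Agent $b$ has a monotone utility function $u_b$ with $u_b(\emptyset)=0$. A *query* returns one agent's utility for one interval. For $x<y$, put
$$u_b^-(x,y]=\min\{u_b(x+1,y],\;u_b(x,y-1]\},$$
and put $u_b^-(\emptyset)=0$. Note that $u_b^-(x,y]$ is nondecreasing in $y$.

A *connected allocation* consists of cuts $0=c_0\le\dots\le c_n=m$ and an ordering $a_1,\dots,a_n$ of the agents. Agent $a_k$ receives $P_k=(c_{k-1},c_k]$.

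**Definition 2.1.** A connected allocation is *$r$-local EF1* if $u_{a_k}(P_k)\ge u^-_{a_k}(P_j)$ whenever $|j-k|\le r$.

For $r=n-1$, this is the "outer" form of EF1 in [3, 4]. An $r$-local EF1 allocation therefore always exists [4].

The *maximin share* $\mu_b$ is the largest utility that $b$ can secure by dividing $V$ into $n$ intervals and receiving the worst one. An allocation is *MMS* if every agent $b$ gets at least $\mu_b$. The value $\mathrm{PMMS}_b(X)$ is defined likewise for dividing an interval $X$ into two. An allocation with nonempty bundles is *$\alpha$-PMMS* if $u_{a_k}(P_k)\ge\alpha\,\mathrm{PMMS}_{a_k}(P_k\cup P_j)$ whenever $|j-k|=1$.

If $m<n$, giving the items to distinct agents satisfies EF1 and MMS, as well as PMMS as defined in [1]. We assume $m\ge n\ge2$ from now on.

### 2.1 Relationship between local EF1 and PMMS

The following is proved in [1] for EF1, and the proof uses only neighbors.

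**Proposition 2.2.** *For additive utilities, a 1-local EF1 allocation with nonempty bundles is $(1/2)$-PMMS. For binary additive utilities, it is PMMS.*

*Proof.* Let an agent with utility $u$ own $P$, and let $Q$ be adjacent to $P$. Some $v\in Q$ has $u(Q\setminus\{v\})\le u(P)$. One side of any bipartition of $P\cup Q$ misses $v$, and so is worth at most $2u(P)$. In the binary case, $u(P\cup Q)\le 2u(P)+1$, so one side is worth at most $u(P)$. ∎

## 3 The case of distance one

**Theorem 3.1.** *For a path and $n$ agents with monotone utilities, a connected allocation with nonempty bundles and*
$$u_{a_k}(P_k)\ \ge\ \max\Big\{\mu_{a_k},\ \max_{j\le \min\{k+1,n\}}u^-_{a_k}(P_j)\Big\}\qquad\text{for all }k\in[n]$$
*can be found deterministically with $O(n^3\log^2m)$ queries and $\mathrm{poly}(n,\log m)$ further operations. In particular, it is MMS and 1-local EF1.*

We first outline the method. It is easy to hand out bundles from left to right while respecting the required comparisons. The difficulty is that the last bundle may stop before the end of the path or run past it. We maintain a partial allocation that can be continued in both ways, and extend it by one bundle at a time using binary search. The key step, Lemma 3.6, shows that two nearly equal partial allocations can be continued so that they stay nearly equal. This holds even if they have served different sets of agents.

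### 3.1 Partial allocations

**Lemma 3.2.** *For each agent $b$, the value $\mu_b$ and cuts $0=z^b_0<\dots<z^b_n=m$ with $u_b(z^b_{j-1},z^b_j]\ge\mu_b$ for all $j$ can be found with $O(n^2\log^2m)$ queries.*

*Proof.* We use parametric search [15]. Consider the greedy procedure that tries, $n$ times, to cut off the shortest nonempty prefix worth at least $\lambda$. With binary search it makes $O(n\log m)$ queries, and it succeeds exactly when $\lambda\le\mu_b$. The variant with "more than $\lambda$" succeeds exactly when $\lambda<\mu_b$.

Run the first procedure with the unknown value $\lambda=\mu_b$. To decide whether $u_b(I)\ge\mu_b$, run the variant with $\lambda=u_b(I)$. Add any leftover items to the last part. The worst part is then worth exactly $\mu_b$. ∎

Fix these cuts. Append dummy items $m+1,\dots,m+n$, and give utility $+\infty$ to every interval that contains one.

A *state* of depth $k$ has cuts $0=c_0<\dots<c_k\le m+k$ and distinct owners for $P_1,\dots,P_{k-1}$. The bundle $P_k$ has no owner yet. We write $S$ for the set of *remaining* agents, those who own nothing. The *demand* of $b\in S$ is
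$$d_b=\max\{\mu_b,\,u_b^-(P_1),\dots,u_b^-(P_k)\}.$$
Agent $b$ is *ready* if $u_b(P_k)\ge d_b$. She is *patient* if $d_b=\mu_b$ and $c_j\le z^b_j$ for all $j\le k$. She may be both.

We consider only the states of the following tree. The root has depth $0$, and all its agents are patient. Its children are the choices $c_1\in[m+1]$. For a state of depth $1\le k<n$, a child is a pair $(a,y)$, with $a\in S$ and $c_k<y\le m+k+1$, such that:

- **(C1)** $a$ is ready and $u_a^-(c_k,y]\le u_a(P_k)$;
- **(C2)** every $b\in S\setminus\{a\}$ who is not patient has $u_b(c_k,y]\ge d_b$.

The child gives $P_k$ to $a$ and sets $c_{k+1}=y$. Condition (C1) is preserved when $y$ decreases, and (C2) when $y$ increases. A state counts as its own descendant.

Let $\sigma,\sigma'$ be states of the same depth $k$, with primes denoting the data of $\sigma'$. The pair $(\sigma,\sigma')$ is *close* if:

1. $c_k\le c'_k\le c_k+1$;
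2. $|S\cup S'|\le|S|+1$;
3. every $b\in S\cap S'$ is patient in both states, or satisfies $\min\{u_b(P_k),u_b(P'_k)\}\ge\max\{d_b,d'_b\}$.

**Lemma 3.3.** *Let $(\sigma,\sigma')$ be close. Let $\tau,\tau'$ be respective children with new bundles $Q=(c_k,y]$ and $Q'=(c'_k,y']$, where $y\le y'\le y+1$. Let $b$ remain in both children. Suppose that $b$ is patient in both parents, or that*
$$\min\{u_b(Q),u_b(Q')\}\ge\max\{d_b,d'_b\}.\tag{1}$$
*Then $b$ satisfies condition 3 for $(\tau,\tau')$.*

*Proof.* The interval $K=Q\cap Q'=(c'_k,y]$ arises from $Q$ by deleting at most its first item, and from $Q'$ by deleting at most its last. Hence
$$\min\{u_b(Q),u_b(Q')\}\ \ge\ u_b(K)\ \ge\ \max\{u_b^-(Q),u_b^-(Q')\}.$$
So (1) implies the second alternative of condition 3 for the children.

Now suppose that $b$ is patient in both parents but not in both children. Then $d_b=d'_b=\mu_b$, and there are two possibilities.

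- One of $u_b^-(Q),u_b^-(Q')$ exceeds $\mu_b$. Then $u_b(K)>\mu_b$.
- We have $y'>z^b_{k+1}$. Then $y\ge z^b_{k+1}$ and $c_k'\le z_k^b$, so $K\supseteq(z^b_k,z^b_{k+1}]$ and $u_b(K)\ge\mu_b$.

In both cases (1) holds. ∎

**Corollary 3.4.** *In every state, each remaining agent is ready or patient; equivalently, $(\sigma,\sigma)$ is close. Two children of the same state whose last cuts differ by at most one are close, in a suitable order.*

*Proof.* Induct on the depth, applying Lemma 3.3 with $\sigma=\sigma'$. For agents who are not patient, (C2) gives (1). The remaining sets of two children of the same state differ by at most one exchange. ∎

In a state of depth $1\le k<n$, the *mark* $r_b$ of a ready agent $b$ is the least $y>c_k$ with $u_b(c_k,y]\ge d_b$. The dummy items ensure that $r_b\le\max\{m,c_k\}+1$. The interval $(c_k,r_b-1]$ is empty or worth less than $d_b$, so
$$u_b^-(c_k,r_b]\le u_b(P_k).\tag{2}$$

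**Lemma 3.5.** *Any two children of a state are joined by a sequence of $O(m)$ children in which consecutive terms are close, in a suitable order. An implicit description of the sequence can be found with $O(n\log m)$ queries.*

*Proof.* This is clear for the root. Otherwise, let $y^*$ be the maximum of $c_k+1$ and the marks of the remaining agents who are not patient.

Let $(a,y)$ be a child. Then $(a,y^*)$ satisfies (C2). If $y^*\le y$, it also satisfies (C1). If $y^*>y$, then (C2) for $(a,y)$ forces $y^*=r_a$, and (C1) follows from (2). By monotonicity, $(a,\tilde y)$ is a child for every $\tilde y$ between $y$ and $y^*$.

We can thus join $(a,y)$ to $(a',y')$ by
$$(a,y),\dots,(a,y^*),(a',y^*),\dots,(a',y').$$
Consecutive terms are close by Corollary 3.4. ∎

### 3.2 Continuing two states together

A state of positive depth is *short* if all remaining agents are patient, or if it has depth $n$ and $c_n\le m$. It is *long* if it has depth $n$ and $c_n\ge m$. The last cut of a short state is at most $m$. We use the following observation twice.

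> $(*)$ If $1\le k<n$, agent $a\in S$ is ready, and all other remaining agents are patient, then $(a,c_k+1)$ is a short child.

Indeed, $u_b^-$ vanishes on singletons, and $c_k+1\le z^b_k+1\le z^b_{k+1}$ for every patient $b$.

**Lemma 3.6.** *Given a close pair of positive depth, one can find descendants of the two states that are both short or both long, using $O(n^2\log m)$ queries.*

*Proof.* Let the pair be $(\sigma,\sigma')$, of depth $k$, with last cuts $c$ and $c'$. If $k=n$, the two states are already both short or both long, since $c\le c'\le c+1$.

Let $k<n$. Call $b\in S\cup S'$ *inactive* if she is patient in each of the two states in which she remains, and *active* otherwise. An active agent is ready in each of the two states in which she remains.

**Case 1: one of $S,S'$ has no active agent.** That state is short. By condition 2, the other has at most one active agent. It is therefore short, or has a short child by $(*)$.

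**Case 2: both $S$ and $S'$ have an active agent.** We construct a close pair of children with $O(n\log m)$ queries. Iterating then proves the lemma.

Assign a pair $(t_b,s_b)$ to each $b\in S\cup S'$ as follows.

- If $b$ is inactive, take $(c+1,c'+1)$.
- If $b$ is active and remains only in $\sigma$, take $t_b=r_b$ and $s_b=\max\{t_b,c'+1\}$.
- If $b$ is active and remains only in $\sigma'$, take $t_b=s_b=r'_b$.
- If $b$ is active and remains in both, put $D_b=\max\{d_b,d'_b\}$. Let $s_b$ be the least $y>c'$ with $u_b(c',y]\ge D_b$. Take $t_b=s_b-1$ if $s_b-1>c$ and $u_b(c,s_b-1]\ge D_b$. Otherwise take $t_b=s_b$.

In all cases $t_b\ge c+1$, $s_b\ge c'+1$, $s_b\le m+k+1$ and $s_b-t_b\in\{0,1\}$. We claim that every active agent $b$ satisfies
$$\begin{aligned}
u_b^-(c,t_b]&\le u_b(P_k)&&\text{and}& u_b(c,t_b]&\ge d_b&&\text{if }b\in S,\\
u_b^-(c',s_b]&\le u_b(P'_k)&&\text{and}& u_b(c',s_b]&\ge d'_b&&\text{if }b\in S',
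\end{aligned}\tag{3}$$
and that both lower bounds improve to $D_b$ if $b\in S\cap S'$.

For an agent remaining in only one state, this is (2) together with the definition of her mark. Let $b\in S\cap S'$. The lower bounds hold by construction, using $(c,s_b]\supseteq(c',s_b]$ when $t_b=s_b$. By condition 3, both $P_k$ and $P'_k$ are worth at least $D_b$. It therefore suffices to delete one end item and leave an interval that is empty or worth less than $D_b$.

- From $(c',s_b]$, delete the last item.
- From $(c,t_b]$ with $t_b=s_b$, delete the last item.
- From $(c,t_b]$ with $t_b=s_b-1$, delete the first item. What is left lies in $(c',s_b-1]$.

This proves the claim.

Integer pairs $(t,s)$ with $s-t\in\{0,1\}$ are totally ordered coordinatewise. List $S\cup S'$ as $b_1,b_2,\dots$ in nonincreasing order of their pairs, with all active agents first. This is possible because inactive agents have the smallest possible pair. Set
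$$(y,y')=(t_{b_2},s_{b_2}).$$
Let $a$ be the first member of $S$ in the list, and $a'$ the first member of $S'$. Both are active. By condition 2, both lie in $\{b_1,b_2\}$.

Consequently $y\le t_a$, and $y\ge t_b$ for every $b\in S\setminus\{a\}$. By (3), $(a,y)$ is a child of $\sigma$. In the same way, $(a',y')$ is a child of $\sigma'$.

We check that these children are close. Condition 1 holds because $y'-y\in\{0,1\}$. Both new remaining sets lie in $(S\cup S')\setminus\{b_1\}$, which has at most $|S|$ elements, so condition 2 holds. An agent remaining in both children is either inactive or values both new bundles at least $D_b$. Lemma 3.3 gives condition 3. ∎

### 3.3 The algorithm

Call a state *bivalent* if we have found both a short and a long descendant of it.

*Proof of Theorem 3.1.* The root is bivalent. Its child $c_1=1$ is short. Its child $\tau$ with $c_1=m+1$ has no short descendant, so Lemma 3.6 applied to $(\tau,\tau)$ finds a long one.

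Given a bivalent state $\sigma$ of depth $k<n$, we find a bivalent child as follows.

1. Let $\tau^+$ be the child leading to the known long descendant. If the known short descendant is not $\sigma$ itself, let $\tau^-$ be the child leading to it. Otherwise all remaining agents are patient. The agent served in $\tau^+$ is ready, so $(*)$ gives a short child $\tau^-$.
2. If $\tau^-=\tau^+$, return it. Otherwise join the two by the sequence of Lemma 3.5.
3. Perform binary search on this sequence. To test a term $\tau$, apply Lemma 3.6 to $(\tau,\tau)$, obtaining a short or a long descendant. After $O(\log m)$ tests, we have two consecutive terms, one with a known short descendant and the other with a known long descendant.
4. Apply Lemma 3.6 to these two terms. Whether the outcome is "both short" or "both long", one of them becomes bivalent.

After $n$ rounds we reach a state of depth $n$ that is both short and long. Thus $c_n=m$, and no dummy item is used. Give $P_n$ to the last remaining agent $b$. She is ready or patient. If she is patient, then $P_n\supseteq(z^b_{n-1},m]$ and $d_b=\mu_b$, so she is ready as well.

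Every agent was therefore ready when she was served. This gives her maximin share and the comparisons with $j\le k$. Condition (C1) gives the comparison with $j=k+1$.

There are $O(n\log m)$ calls to Lemma 3.6. Together with Lemmas 3.2 and 3.5, this makes $O(n^3\log^2m)$ queries. All other work is index arithmetic, sorting and comparison of utilities. ∎

Proposition 2.2 now gives the following.

**Corollary 3.7.** *For a path and $n$ agents with additive utilities, a connected allocation that is MMS, 1-local EF1 and $(1/2)$-PMMS can be found in polynomial time. For binary additive utilities, it is PMMS.*

## 4 The case of a divisible resource

Now let the resource be the cake $[0,1]$. A connected division has *local envy at most $\varepsilon$* if no agent values the next piece on her right, or any piece on her left, more than $\varepsilon$ above her own. Additive valuations are nonatomic measures of total mass $1$.

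**Theorem 4.1.** *For any number $n$ of agents, the following can be found deterministically.*

1. *For monotone valuations that are $\lambda$-Lipschitz in each endpoint: a connected division with local envy at most $\varepsilon$, using $O(n^3\log^2(n+\lambda/\varepsilon))$ evaluation queries.*
2. *For additive valuations: such a division that also gives everyone at least $1/n-\varepsilon$, using $\mathrm{poly}(n,\log(1/\varepsilon))$ Robertson–Webb queries.*
3. *For explicitly given rational piecewise-constant densities: a connected proportional division with local envy $0$, in polynomial time.*

*Proof.* (1) Apply Theorem 3.1 to $\max\{n,\lceil\lambda/\varepsilon\rceil\}$ cells of equal length.

(2) Put $q=\lceil1/\varepsilon\rceil+1$. For each agent, take the $q-1$ points at which her cumulative value reaches $1/q,\dots,(q-1)/q$. The merged list of these points, with ties broken in a fixed way, defines $n(q-1)+1$ items. Each is worth at most $\varepsilon$ to everyone.

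We do not compute the whole list. Its $i$-th point can be located by nested binary search in the $n$ sorted lists, using $O(n^2\log^2q)$ cut queries. Hence we can simulate Theorem 3.1. Moving the cuts of an agent's equipartition leftward to item boundaries shows that her maximin share is at least $1/n-\varepsilon$.

(3) We use the standard rounding by linear programming (see [16]). Compute the division in (2). Fix its order of agents and, for each cut, a closed interval that contains it and on which all densities are constant. Over the ordered cut vectors in these intervals, minimize the largest violation $t\ge0$ of the envy and proportionality constraints.

This is a linear program with optimum at most $\varepsilon$. Its optimum is either $0$ or at least $2^{-p}$, where $p$ is polynomial in the input size and independent of the choices made. Taking $\varepsilon<2^{-p}$ completes the proof. ∎

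## 5 The case of distance two

**Theorem 5.1.** *For a path and ten agents with monotone utilities, every deterministic algorithm that finds a 2-local EF1 allocation makes $\Omega(m)$ queries in the worst case. The problem is PPAD-hard when $m$ is given in binary and the utilities are given by Boolean circuits.*

The construction first forces the order of the agents. Absence of envy then becomes a system of nine approximate equations in the nine cuts. In the relevant range, the linear part of this system has a two-dimensional kernel, in which we place a planar fixed-point problem.

We use the following known facts. Consider a Sperner coloring of a triangle regularly subdivided into $R^2$ cells. Finding a trichromatic cell takes $\Omega(R)$ deterministic color queries [17], and is PPAD-complete when the coloring is given by a circuit [18]. We need the usual continuous reformulation.

**Lemma 5.2.** *Such a coloring defines a map $\varphi:\mathbb R^2\to[-\frac12,\frac12]^2$ with an absolute Lipschitz constant, computable from three color queries. For an absolute constant $\gamma>0$, any $s$ with $\|\varphi(s)-s\|\le\gamma/R$ yields a trichromatic cell.*

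*Proof.* Let the triangle $\Delta$ have corners $e_0=(0,0)$, $e_1=(\frac12,0)$ and $e_2=(0,\frac12)$. A vertex of color $i$ has a positive $i$-th barycentric coordinate. Move it by $(e_{i+1}-e_i)/R$, with indices modulo $3$; it stays in $\Delta$. Extend this map affinely on cells, and precompose with the Euclidean projection $\pi$ onto $\Delta$.

On a cell that misses a color, the displacement is a convex combination of two of these three vectors. Its norm is therefore $\Omega(1/R)$. Finally, $\varphi(s)\in\Delta$ gives $\|\varphi(\pi s)-\pi s\|\le2\|\varphi(s)-s\|$. So for small $\gamma$, the point $\pi s$ lies in a trichromatic cell. ∎

### 5.1 The construction

Put $M=25$, $C=10M$ and $L=2000C$. We define utilities on subintervals of $[0,10L]$, and write the cuts as $kL+x_k$, with $x_0=x_{10}=0$. Let $\varepsilon>0$ be smaller than a suitable absolute constant.

Let $\kappa$ and $\rho$ be the projections of $\mathbb R$ onto $[-1,1]$ and $[-3,3]$, and put $g(t)=t-\kappa(t)$. Define
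$$s=(x_4-x_5,\;2x_5-x_4),\qquad s'=(2x_5-x_6,\;x_6-x_5),$$
$$h_1=\delta\,\kappa(\varphi_1(s)-s_1),\qquad h_2=\delta\,\kappa(\varphi_2(s')-s'_2).$$
Thus $h_1$ depends only on $(x_4,x_5)$, and $h_2$ only on $(x_5,x_6)$. The absolute constant $\delta\in(0,\frac1{10}]$ is rational and small enough that both functions are $\frac12$-Lipschitz in each variable. Set
$$\begin{aligned}
f_1&=x_1-x_0-\kappa(x_1),& f_{10}&=x_{10}-x_9+\kappa(x_9),\\
f_2&=x_2-x_1,& f_9&=x_9-x_8,\\
f_3&=x_3-x_2-\kappa(x_2),& f_8&=x_8-x_7+\kappa(x_8),\\
f_4&=x_4-x_3-\kappa(x_3),& f_7&=x_7-x_6+\kappa(x_7),\\
f_5&=x_5-x_4+h_1,& f_6&=x_6-x_5-h_2.
\end{aligned}$$

Let $T$ be the tree on $[10]$ with edges
$$\{1,2\},\{2,3\},\{3,5\},\{4,6\},\{5,6\},\{5,7\},\{6,8\},\{8,9\},\{9,10\}.$$
Every edge joins positions that differ by at most two. Define offsets on the edges, with $\theta_{ak}=-\theta_{ka}$, by
$$\theta_{23}=\kappa(x_2),\qquad\theta_{65}=\rho(x_5),\qquad\theta_{89}=\kappa(x_8),$$
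and let all other offsets be zero. For agent $a$ and position $k$, put
$$W_{a,k}(x_{k-1},x_k)=\begin{cases}
f_k+2\varepsilon&\text{if }a=k,\\
f_k+\theta_{ak}&\text{if }\{a,k\}\in T,\\
x_k-x_{k-1}-M(\mathrm{dist}_T(a,k)-1)&\text{otherwise.}
\end{cases}$$
By inspection, each $W_{a,k}(x,y)$ is nonincreasing in $x$ and nondecreasing in $y$. The function $E_{a,k}(x,y)=W_{a,k}(x,y)-(y-x)$ is bounded in absolute value by $C$, and by $5$ in the first two cases.

Let $\chi$ equal $1$ on $[-L/8,L/8]$, vanish outside $[-L/4,L/4]$, and be linear in between. Define
$$u_a[p,q]=q-p+\sum_{k=1}^{10}\chi\big(p-(k-1)L\big)\,\chi(q-kL)\,E_{a,k}\big(p-(k-1)L,\;q-kL\big).$$
At most one summand is nonzero, and all of them vanish on short intervals.

**Lemma 5.3.** *Each $u_a$ is monotone, is $3$-Lipschitz in each endpoint, and differs from length by at most $C$.*

*Proof.* Consider the slope in $q$ within the support of the $k$-th summand, and put $y=q-kL$. If $|y|\le L/8$, the slope is a convex combination of $1$ and the slope of $W_{a,k}$ in $y$, so it lies in $[0,\frac52]$. If $|y|>L/8$, then $\kappa(y)$ and $\rho(y)$ are locally constant. The slope then differs from $1$ by at most $\frac12+8C/L<1$. The left endpoint is symmetric, and the last assertion follows from $|E_{a,k}|\le C$. ∎

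### 5.2 Analysis

Consider a connected division in which envy between positions at distance at most two is at most $\varepsilon$.

**Lemma 5.4.** *Agent $k$ owns the $k$-th piece for every $k$. Moreover, $|f_a-f_k-\theta_{ak}|\le3\varepsilon$ for every edge $\{a,k\}$ of $T$.*

*Proof.* By Lemma 5.3, the lengths of adjacent pieces differ by at most $2C+1$. Their average is $L$, so $|x_k|\le81(2C+1)\le L/8$. Hence agent $a$ values the $k$-th piece at exactly $L+W_{a,k}$.

From each position $j$ whose owner $a$ is not $j$, draw an arrow along the edge of $T$ that leads toward $a$. Suppose that there is an arrow. Following arrows in a finite tree, we find an arrow $j\to k$ such that either agent $k$ owns position $k$, or there is also an arrow $k\to j$. Let $a$ own $j$ and let $b$ own $k$. Adding their envy constraints gives
$$(W_{a,k}-W_{a,j})+(W_{b,j}-W_{b,k})\le2\varepsilon.\tag{4}$$

The length terms in (4) cancel. The terms involving $M$ contribute $M$ to the first bracket if $a\ne k$, and $0$ otherwise. They contribute $M$ to the second bracket if $b\notin\{j,k\}$, and $0$ otherwise. Since $a\ne b$, the left side is at least $M-20=5$ unless $(a,b)=(k,j)$. In that remaining case, it equals $4\varepsilon$ by the antisymmetry of $\theta$. Both possibilities contradict (4).

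So agent $k$ owns position $k$ for every $k$. The two envy constraints on an edge now give the stated bound. ∎

**Lemma 5.5.** *The point $s$ satisfies $\|\varphi(s)-s\|=O(\varepsilon)$, with an absolute constant.*

*Proof.* Write $\approx$ for equality up to $O(\varepsilon)$. Put $\alpha=x_2$, $\beta=x_8$, and
$$X=\tfrac12g(\alpha)-\kappa(\alpha),\qquad Y=\kappa(\beta)-\tfrac12g(\beta).$$

Edge $\{1,2\}$ gives $x_1+g(x_1)\approx\alpha$. Since $t+g(t)$ has slope at least $1$, we get $x_1\approx\kappa(\alpha)+\frac12g(\alpha)$ and $f_2\approx\frac12g(\alpha)$. Edge $\{2,3\}$ then gives
$$f_3\approx X,\qquad x_3\approx\kappa(\alpha)+\tfrac32g(\alpha),\qquad\kappa(x_3)\approx\kappa(\alpha).$$
Symmetrically, edges $\{9,10\}$ and $\{8,9\}$ give
$$f_8\approx Y,\qquad x_7\approx\kappa(\beta)+\tfrac32g(\beta),\qquad\kappa(x_7)\approx\kappa(\beta).$$

The four edges joining positions at distance two give $f_5\approx f_7\approx X$ and $f_4\approx f_6\approx Y$. From $f_4$ and $f_7$ we obtain
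$$x_4\approx Y-2X+\tfrac52g(\alpha),\qquad x_6\approx2Y-X+\tfrac52g(\beta).$$
Edge $\{5,6\}$ gives $\rho(x_5)\approx Y-X$. Substituting into $f_5\approx X$ and $f_6\approx Y$ yields
$$x_5-\rho(x_5)\ \approx\ \tfrac52g(\alpha)-h_1\ \approx\ \tfrac52g(\beta)-h_2.\tag{5}$$

If $x_5>3$, then (5) gives $g(\alpha),g(\beta)\ge-\delta-O(\varepsilon)$. It follows that
$$3\approx Y-X=\kappa(\alpha)+\kappa(\beta)-\tfrac12\big(g(\alpha)+g(\beta)\big)\le2+\delta+O(\varepsilon),$$
a contradiction. The case $x_5<-3$ is symmetric. Therefore
$$x_5\approx Y-X,\qquad g(\alpha)\approx\tfrac25h_1,\qquad g(\beta)\approx\tfrac25h_2.$$
Using $f_5\approx X$ and $f_6\approx Y$ again, we have
$$s\approx(-X+h_1,\;Y-h_1),\qquad s'\approx(-X-h_2,\;Y+h_2).\tag{6}$$
In particular, $s_1\approx\kappa(\alpha)+\frac45h_1$ and $s'_2\approx\kappa(\beta)+\frac45h_2$.

We claim that $h_1\approx0$. If $|\alpha|\le1$, this follows from $g(\alpha)=0$. If $\alpha>1$, then $s_1>\frac12\ge\varphi_1(s)$, so $h_1<0<g(\alpha)$. Together with $g(\alpha)\approx\frac25h_1$, this gives $h_1\approx0$. The case $\alpha<-1$ is symmetric, and the same argument gives $h_2\approx0$.

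By (6), $s\approx s'$. The definitions of $h_1$ and $h_2$, together with the Lipschitz property of $\varphi$, now give $\varphi(s)\approx s$. ∎

*Proof of Theorem 5.1.* Split $[0,10L]$ into $m$ equal items and put $\varepsilon=30L/m$. By Lemma 5.3, a 2-local EF1 allocation has envy at most $\varepsilon$ between positions at distance at most two. Choose $R=\Theta(m)$ small enough that the error in Lemma 5.5 is at most $\gamma/R$. By Lemma 5.2, the allocation then yields a trichromatic cell.

Each utility query is answered with at most three color queries, which proves the query bound. For a coloring given by a circuit, we choose $m=\Theta(R)$ accordingly. The utilities are then computed by circuits of polynomial size, which proves PPAD-hardness. ∎

The lower bound also holds if EF1 permits the removal of an interior item. To see this, give each set of items the utility of the smallest interval containing it.

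## 6 Conclusion

With monotone utilities on a path, envy between adjacent agents can be bounded by one item using $\mathrm{poly}(n,\log m)$ queries, together with exact maximin shares. No deterministic algorithm achieves this query bound once agents look one bundle further.

Our lower bound uses non-additive utilities, and it does not exclude algorithms polynomial in $n$ and $m$. The complexity of 2-local EF1 for explicitly given additive utilities thus remains open. We also do not settle whether exact PMMS can always be achieved on a path for general additive utilities and arbitrarily many agents.
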